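\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\Vert#1\Vert_\infty}

\title{Sharp Bounds on the Cost of Self-normalization\\ for High-dimensional Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much the law of the maximum norm of a sum of $n$ IID centered vectors in $\R^d$ can change when the true standard deviations are replaced by self-normalizers. Suppose that the maximum norm of a standardized observation has third moment at most a fixed $M\ge2$. For all $d\ge2$, the worst-case Kolmogorov distance between the two laws has order $\min\{1,(\log^4(d)/n)^{1/3}\}$. Chang, Takatsu, Urban and Kuchibhotla identified this comparison as the bottleneck of their $n^{-1/8}$ Berry--Esseen bound. It can therefore be improved to $n^{-1/3}$ and no further, even for $d=2$. If the expected maximum norm of the standardized sum is also at most a fixed $w\ge 2$, the worst case over all dimensions has order $n^{-1/4}$. We give matching bounds for every moment of order $q\in(2,4]$. For Gaussian observations, the worst case over correlation matrices has order $\min\{1,\log^2(ed)/n\}$.
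\end{abstract}

\section{Introduction}
Take IID centered random vectors $X_1,\ldots,X_n$ in $\R^d$, scaled so that each coordinate has variance one. Their standardized sum $S_n$ and self-normalized sum $T_n$ have coordinates
\[
S_{n,j}:=\frac{\sum_{i=1}^nX_{ij}}{\sqrt n},\qquad
T_{n,j}:=\frac{\sum_{i=1}^nX_{ij}}{\sqrt{\sum_{i=1}^nX_{ij}^2}},\qquad j=1,\ldots,d.
\]
Only $T_n$ can be computed without knowing the scales. We measure the cost of using it by
\[
\Gamma_n:=\sup_{t\in\R}\big|\Pb(\nm{T_n}\le t)-\Pb(\nm{S_n}\le t)\big|.
\]

For $d=1$, the Berry--Esseen theorem and its self-normalized version \citep{BG} give $\Gamma_n\le C\,\E|X_1|^3/\sqrt n$. More generally, the randomized concentration inequality of \citet{CS} compares a scalar statistic with its linear part.

In high dimensions, the usual argument approximates $S_n$ by a Gaussian vector and then absorbs the error of the estimated variances by Gaussian anti-concentration; see, for example, \citet{CCK}. Under a bound on $\E\nm{X_1}^3$, \citet{CTUK} obtained a Gaussian approximation of $\nm{T_n}$ with error $(\log^{10}(ed)/n)^{1/8}$. Their Section~3 names the comparison of the self-normalized sum with the ordinary one as the bottleneck, and proposes a way around it.

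Gaussian approximation has since been sharpened. Under the same moment condition, the optimal rate for $S_n$ is $(\log^7(ed)/n)^{1/6}$ \citep{CCKK}. For $T_n$, \citet{SZ} found the optimal rate over rectangles under coordinatewise moments, and \citet{WGZ} proved relative error bounds. The closest estimate of $\Gamma_n$ that we know is in Remark~2.3 of \citet{SZ}, where a direct comparison for $d=2$ gives $O(n^{-1/6})$. A bound that includes the error of a Gaussian approximation cannot beat the power $n^{-1/6}$. In the other direction, lower bounds for Gaussian approximation do not bound $\Gamma_n$ from below, because $S_n$ and $T_n$ may depart from normality in the same way.

We find the worst-case order of $\Gamma_n$ in three settings, with no restriction on correlations. In the first two, $\E\nm{X_1}^3\le M$ for a fixed $M\ge2$, and the worst law may depend on $n$ and $d$.
\begin{itemize}
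\item \textbf{Given dimension.} For $d\ge2$ the order is $1\wedge(\log^4(ed)/n)^{1/3}$. Thus self-normalization is uniformly negligible if and only if $\log d=o(n^{1/4})$.
\item \textbf{Unrestricted dimension.} If also $\E\nm{S_n}\le w$ for a fixed $w\ge2$, the worst case over all $d$ has order $n^{-1/4}$.
\item \textbf{Gaussian observations.} The order is $1\wedge\log^2(ed)/n$.
\end{itemize}
The first two are cases of one formula, which is sharp jointly in $n,d,M,w$ and covers all moments of order $q\in(2,4]$. Its proof uses no multivariate Gaussian approximation.

\paragraph{Notation.} We write $L=\log(ed)$ and $[n]=\{1,\ldots,n\}$, and use $\wedge$ and $\vee$ for minimum and maximum. The Euclidean norm is $|\cdot|$, the canonical basis vectors are $e_j$, and $0/0=0$. Positive constants $c,C$ may change from line to line. They depend only on $q$, and are absolute in the Gaussian case. The relation $\asymp$ means that both inequalities hold up to such constants.

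\section{Main Results}
Fix $q\in(2,4]$. Let $\mathcal P(M,w)$, which also depends on $n,d,q$, be the set of laws of centered vectors $X_1\in\R^d$ with unit variances such that
\[
\E\nm{X_1}^q\le M\qquad\text{and}\qquad\E\nm{S_n}\le w.
\]
The value $w=\infty$ removes the second restriction. For $\mu>0$ and $1\le w<\infty$, define
\begin{equation}\label{eq:eps}
\eps(\mu,w):=\big(L^{1-2/q}\mu^{2/q}\big)\wedge\big(w^{q-2}\mu\big)^{1/(q-1)}.
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n,d\ge2$, $M\ge2$ and $2\le w\le2\sqrt L$, and put $\mu=Mn^{1-q/2}$. There is a centrally symmetric law in $\mathcal P(M,w)$, with $\nm{X_1}\le\sqrt n$, for which
\[
\Gamma_n\ge c\,\big\{1\wedge w^2\eps(\mu,w)\big\}.
\]
\end{theorem}

The matching upper bound does not require centering, so it also applies to truncated variables. For vectors $Y_1,\ldots,Y_n$, let $\Yv=\sum_iY_i$, and let $T_n^Y$ be their self-normalized sum.

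\begin{theorem}[Upper bound]\label{thm:upper}
Let $Y_1,\ldots,Y_n\in\R^d$ be IID with $n\E Y_{1j}^2=1$ for all $j$. Suppose that $n\E\nm{Y_1}^q\le\mu$ and $\E\nm{\Yv}\le w$, where $w\ge1$. For every rectangle $A=\prod_j[l_j,u_j]$,
\[
\Pb\big(\text{exactly one of $T_n^Y$ and $\Yv$ lies in $A$}\big)\le Cw^2\eps(\mu,w).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $n,d\ge2$, $M\ge2$ and $\mu=Mn^{1-q/2}$. Then
\[
\sup_{\mathcal P(M,w)}\Gamma_n\asymp1\wedge w^2\eps(\mu,w)\quad(2\le w\le2\sqrt L),
\qquad
\sup_{\mathcal P(M,\infty)}\Gamma_n\asymp1\wedge(L^{q-1}\mu)^{2/q}.
\]
In particular, for $q=3$ and $2\le w<\infty$,
\begin{equation}\label{eq:three}
\sup_{\mathcal P(M,\infty)}\Gamma_n\asymp1\wedge\Big(\frac{M^2L^4}{n}\Big)^{1/3},
\qquad
\sup_{d\ge2}\,\sup_{\mathcal P(M,w)}\Gamma_n\asymp1\wedge\Big(\frac{M^2w^{10}}{n}\Big)^{1/4}.
\end{equation}
\end{corollary}

\begin{theorem}[Gaussian observations]\label{thm:gauss}
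Let $X_1\sim N(0,\Sigma)$. For all $n,d\ge1$, the supremum of $\Gamma_n$ over $d\times d$ correlation matrices $\Sigma$, singular ones included, is of order $1\wedge L^2/n$. The identity matrix attains this order.
\end{theorem}

\begin{remark}[On the bound of Chang et al.]\label{rem}
\citet{CTUK} use coordinatewise truncated vectors $Y_i$ with $n\E Y_{1j}^2=1$, which allows infinite variances. Their proof bounds the Kolmogorov distance between $\nm{T_n^Y}$ and $\nm{\Yv}$ by a multiple of
\[
\big(nL^{5/2}\nm{\E Y_1}\big)^{1/2}+\big(nL^5\E\nm{Y_1}^3\big)^{1/4}.
\]
This is informative only if $n\nm{\E Y_1}\le1$. In that case Theorem~\ref{thm:upper} and \eqref{eq:width} below replace it by
\[
C\big(nL^2\E\nm{Y_1}^3\big)^{2/3}.
\]
For the laws of Theorem~\ref{thm:lower}, the truncation has no effect and $Y_i=X_i/\sqrt n$. Hence the exponent $2/3$ cannot be raised, and with this exponent the power of $L$ cannot be lowered.
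\end{remark}

\subsection{Sketch of the proofs}
The two factors in $w^2\eps(\mu,w)$ have separate meanings. The second bounds the largest error among the $d$ empirical variances. The first appears because a maximum of size $w$ can have fluctuations as small as $1/w$. A relative change of size $\eta$ then moves its distribution function by about $w^2\eta$.

For the lower bound, the largest variance error must occur at the coordinate that attains the maximum. We start with independent sign coordinates and replace each by many copies. The copies differ only on about $k$ rare observations, where each copy receives a jump with small probability. With exponentially many copies in $k$, one of them jumps in the favorable direction on every rare observation. This copy attains the maximum, and its denominator is inflated by all the jumps. The population variance accounts for only a small fraction of that inflation.

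For the upper bound, we prove an anti-concentration inequality for maxima of non-Gaussian sums. We then cut the sample into three blocks. The error $\nm{T_n^Y-\Yv}$ is bounded by products that each involve at most two blocks, and the remaining block supplies the anti-concentration.

For Gaussian observations, the sample variances are independent of the sample means. We write them as terminal values of martingales, so that the first-order term has mean zero. The second-order term is controlled by the Gaussian measure of the faces of a polytope of codimension one and two.

\section{Comments on the proof technique and refinements}
\citet{CTUK} expected that a nonlinear Lindeberg argument would improve their rate to $n^{-1/6}$. By \eqref{eq:three}, the direct comparison is already accurate enough for that purpose, since its error is smaller than that of the Gaussian approximation of $S_n$. On the other hand, no bound $\mathrm{polylog}(dn)\,n^{-1/2}$ holds for $\Gamma_n$ under a third moment condition. Their alternative route compares a Gaussian sum with a self-normalized version of it, and Theorem~\ref{thm:gauss} gives the worst-case order of self-normalization in that setting.

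Several ingredients have precedents. A common component perturbed on rare observations is used against Gaussian approximation in Example~2.3 of \citet{WGZ}; see also the lower bounds of \citet{SZ}. Lemma~\ref{lem:anti} adapts the concentration argument of Stein's method, as in \citet{CS}, to a maximum. It is an analogue of the Gaussian inequality of \citet{Naz} and of the bounds on the discrete cube of \citet{Kane} and \citet{OST}. Lemma~\ref{lem:faces} uses Nazarov's argument with disjoint normal cones, which \citet{FKLZ} extended to faces of higher codimension.

We do not determine the order of $\Gamma_n$ under moments of order above four. The case $q=4$ gives the bound $CL^{3/2}(\E\nm{X_1}^4/n)^{1/2}$, and the resulting range $\log d=o(n^{1/3})$ cannot be enlarged even for bounded observations. To see this, take independent coordinates with a fixed bounded law of skewness $\gamma\ne0$. Let $t=n^{1/6}$ and $d=\lfloor1/\Pb(|N(0,1)|>t)\rfloor$. By Cram\'er's theorem and its self-normalized version \citep[Theorem~1.2]{Wang},
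\[
d\,\Pb(|S_{n,1}|>t)\to\cosh(\gamma/6),\qquad d\,\Pb(|T_{n,1}|>t)\to\cosh(\gamma/3),
\]
so $\Gamma_n\not\to0$. Finally, the laws in Theorem~\ref{thm:lower} have correlations close to one. We make no claim of sharpness for well-conditioned correlation matrices.

\section{Proofs}
\paragraph{Proof of Theorem~\ref{thm:lower}.}
Repeating a coordinate changes no maximum norm, so it suffices to use at most $d$ coordinates.

\emph{Step 1: reductions.} Let $n_0=n_0(q)$ be large. If $n<n_0$, take one symmetric coordinate whose square is uniform on $\{3/4,5/4\}$. Its law meets all the requirements. Since $|T_n|\le\sqrt n$ and $\Pb(|S_n|>\sqrt n)\ge4^{-n}$, we get $\Gamma_n\ge4^{-n_0}$.

Now let $n\ge n_0$ and write $\eps=\eps(\mu,w)$. The quantity $w^2\eps$ is continuous in $(M,w)$, and at $M=w=2$ it is at most $8n^{-(q-2)/(2q-2)}\le1$. Decreasing $M$ and $w$ shrinks $\mathcal P(M,w)$. We may therefore assume that $w^2\eps\le1$, which implies $\mu\le1$. Put $\Lambda=L\wedge(w^q/\mu)^{1/(q-1)}$. Then
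\begin{equation}\label{eq:Lambda}
\eps=\Lambda^{1-2/q}\mu^{2/q}=M^{2/q}(\Lambda/n)^{1-2/q},\qquad
\Lambda\eps\le w^2\le4\Lambda,\qquad\Lambda\le\sqrt n.
\end{equation}
The identities follow from \eqref{eq:eps}. Next, $\Lambda\eps=(\Lambda^{q-1}\mu)^{2/q}\le w^2$, with equality unless $\Lambda=L$. In either case $w^2\le4\Lambda$. Lastly, $\eps\le1$ gives $\Lambda\le n$, so $\eps^2\ge\Lambda/n$ and $\Lambda^2/n\le\Lambda\eps^2\le w^2\eps\le1$.

\emph{Step 2: the construction.} Let $0<k\le n$, $0<p\le1$ and $h\ge4$. Take mutually independent variables as follows: uniform signs $\xi_a$, a Bernoulli variable $\chi$ with mean $k/n$, and $\zeta_b\in\{-1,0,1\}$ with $\Pb(\zeta_b=1)=\Pb(\zeta_b=-1)=p/2$. One observation has coordinates
\begin{equation}\label{eq:example}
X_{(a,b)}=\frac{\xi_a+h\chi\zeta_b}{\sigma},\qquad\text{where}\quad
s=\frac h{\sqrt n},\quad\eta=ks^2,\quad\sigma^2=1+p\eta.
\end{equation}
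This law is centrally symmetric with unit variances. Suppose that
\begin{equation}\label{eq:moment}
\eta\le\tfrac18k^{1-2/q}\mu^{2/q}.
\end{equation}
Then $\E\nm{X}^q\le1+(k/n)(2h)^q\le1+2^{-q/2}M\le M$. If $s\le1/2$, we also have $\nm X\le1+h\le\sqrt n$.

For a sample of size $n$, let $K=\sum_i\chi_i$ and $R=n^{-1/2}\max_a|\sum_i\xi_{ia}|$. Let $r_b\le K$ count the observations with $\chi_i\zeta_{ib}\ne0$. Since $(h-1)^2\ge1+h^2/2$,
\begin{equation}\label{eq:coord}
|T_{n,(a,b)}|\le\frac{\sigma|S_{n,(a,b)}|}{\sqrt{1+s^2r_b/2}}\le\frac{R+sr_b}{\sqrt{1+s^2r_b/2}}.
\end{equation}
The derivative of the last expression in $r_b$ has the sign of $1-Rs/4+s^2r_b/4$. Therefore
\begin{equation}\label{eq:Tmax}
\nm{T_n}\le\sigma\nm{S_n}\ \text{ always},\qquad
\nm{T_n}\le\frac{R+sK}{\sqrt{1+s^2K/2}}\ \text{ if }Rs\le4.
\end{equation}
To pass from these inequalities to $\Gamma_n$, let $\alpha<\beta$ and $\phi(x)=(\alpha\vee\log x)\wedge\beta$. Then
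\begin{equation}\label{eq:test}
\E\phi(\nm{S_n})-\E\phi(\nm{T_n})=\int_\alpha^\beta\big\{\Pb(\nm{T_n}\le e^u)-\Pb(\nm{S_n}\le e^u)\big\}\,du\le(\beta-\alpha)\Gamma_n.
\end{equation}

\emph{Step 3: the case $\Lambda\ge\Lambda_0$, for a large absolute constant $\Lambda_0$.} Let $\ell=\lfloor w^2/100\rfloor$ if this is at least the constant $\ell_0$ of Lemma~\ref{lem:signs}, and let $\ell=0$ otherwise. Thus $\ell+1\asymp w^2$. In \eqref{eq:example}, take
\[
k=\lfloor\Lambda/16\rfloor,\qquad p=1/64,\qquad\eta=\eps/64,\qquad a\in[2^\ell],\qquad b\in[2^{15k}].
\]
We check the requirements using \eqref{eq:Lambda}.
\begin{itemize}
\item We have $k\ge64$ and $\ell\le\Lambda/25\le k\le\sqrt n$. The number of coordinates is at most $2^{16k}\le2^L\le d$, because $L\ge\Lambda_0$.
\item The right side of \eqref{eq:moment} is at least $\eps/40$, so \eqref{eq:moment} holds.
\item We have $h^2=n\eta/k\ge\frac14(Mn/\Lambda)^{2/q}\ge\frac14n^{1/4}\ge16$ and $s\le\sqrt\eta\le1/(8w)$.
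\item We have $\E R\le1$ if $\ell=0$, and $\E R\le\{2(\ell+1)\log2\}^{1/2}$ otherwise. In both cases $\E R\le w/2$. Hence $\E\nm{S_n}\le\E R+sk\le w/2+\sqrt{k\eta}\le w$.
\end{itemize}

Let $[r_-,r_+]$ be the interval of Lemma~\ref{lem:signs}, and let $a^*$ be the first index attaining the maximum that defines $R$. Consider the event $\mathcal E$ on which
\begin{enumerate}
\item[(i)] $R\in[r_-,r_+]$;
\item[(ii)] $|K-k|\le4\sqrt k$, and hence $k/2\le K\le2k$;
\item[(iii)] for some $b$, $\zeta_{ib}$ equals the sign of $\sum_{i'}\xi_{i'a^*}$ for every $i$ with $\chi_i=1$.
\end{enumerate}
Given $\xi$'s and $\chi$'s satisfying (i) and (ii), the indices $b$ satisfy (iii) independently, each with probability $128^{-K}\ge2^{-14k}$. Together with Lemma~\ref{lem:signs} and Chebyshev's inequality, this gives
\[
\Pb(\mathcal E)\ge1-\tfrac1{10}-\tfrac1{16}-\exp(-2^k)\ge\tfrac34.
\]
On $\mathcal E$ we have $\sigma\nm{S_n}=R+sK$ and $Rs\le3ws\le4$. By \eqref{eq:Tmax},
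\[
\log\nm{S_n}-\log\nm{T_n}\ge\tfrac12\log(1+\eta/4)-\tfrac12\log(1+\eta/64)\ge\eta/12\qquad\text{on }\mathcal E.
\]
Also on $\mathcal E$, the number $\sigma\nm{S_n}$ lies in $[x_-,x_+]$, where $x_\pm=r_\pm+s(k\pm4\sqrt k)$. Here $x_-\ge r_-\ge cw$ and $x_+-x_-=r_+-r_-+8\sqrt\eta\le C/w$. Choose
\[
\alpha=\log(x_-/\sigma)-\eta,\qquad\beta=\log(x_+/\sigma),
\]
so that $\beta-\alpha\le C/w^2$. The difference $\phi(\nm{S_n})-\phi(\nm{T_n})$ is at least $\eta/12$ on $\mathcal E$. By \eqref{eq:Tmax}, it is at least $-\log\sigma\ge-\eta/128$ everywhere. Its mean is thus at least $\eta/20$, and \eqref{eq:test} gives $\Gamma_n\ge cw^2\eps$.

\emph{Step 4: the case $\Lambda<\Lambda_0$.} Now $w^2\eps\le C\mu^{2/q}$ by \eqref{eq:Lambda}. We use just two coordinates, $\xi_1$ and $X_{(1,1)}$, with $k=1/4$, $p=1$ and $\eta=\mu^{2/q}/16$. Then \eqref{eq:moment} holds, $s^2=4\eta\le1/4$, and $h^2=(Mn)^{2/q}/4\ge16$. The bounds on $\nm X$ from Step~2 still apply, and $\E\nm{S_n}\le\sqrt2\le w$.

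The first coordinates of $T_n$ and $S_n$ agree. If $K=0$, then $\nm{T_n}=\nm{S_n}=R$. If $K\ge1$, then \eqref{eq:coord} and $1+s^2/2\ge\sigma^2$ give $|T_{n,2}|\le|S_{n,2}|$. So $\nm{T_n}\le\nm{S_n}$ always.

With probability at least $c$, we have $K=1$, $R\in[1,2]$, and the single jump has the sign of $\sum_i\xi_{i1}$. On this event, the monotonicity noted after \eqref{eq:coord} gives
\[
1\le\nm{T_n}\le\frac{R+s}{\sqrt{1+2\eta}}\le\frac{R+s}{\sqrt{1+\eta}}\le\nm{S_n}\le3,
\]
so the logarithms of the two norms differ by at least $\eta/3$. With $[\alpha,\beta]=[0,\log3]$, inequality \eqref{eq:test} yields $\Gamma_n\ge c\mu^{2/q}$. \qed

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Write $\eps=\eps(\mu,w)$. We may assume that $w^2\eps\le1/4$. Then $\mu\le1$, and Jensen's inequality gives $\mu\ge n^{1-q/2}$. Hence
\begin{equation}\label{eq:basic}
\eps\ge\mu^{2/q}\ge\mu\vee n^{-1},\qquad n\ge4w^2.
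\end{equation}
For $I\subset[n]$, define
\[
D_I=\max_j\Big|\sum_{i\in I}(Y_{ij}^2-1/n)\Big|,\qquad
\overline\Yv_I=\sum_{i\in I}Y_i\one\{\nm{Y_i}\le1\}.
\]
Partition $[n]$ into blocks $I_1,I_2,I_3$ of size at least $\lfloor n/3\rfloor$, and put $\delta_{ab}=9D_{I_a}\nm{\overline\Yv_{I_b}}$. Lemma~\ref{lem:moments} and H\"older's inequality give $\E\delta_{ab}\le Cw\eps$, including when $a=b$.

Let $\mathcal F$ be the event that $\max_i\nm{Y_i}\le1$ and $D_{[n]}\le1/2$. Then $\Pb(\mathcal F^c)\le\mu+2\E D_{[n]}\le C\eps$. Since $|(1+x)^{-1/2}-1|\le|x|$ for $|x|\le1/2$, on $\mathcal F$ we have
\[
\nm{T_n^Y-\Yv}\le D_{[n]}\nm\Yv\le\max_{a,b}\delta_{ab}.
\]
The function $m(x)=\max_j\{(x_j-u_j)\vee(l_j-x_j)\}$ is $1$-Lipschitz for the maximum norm, and $A=\{m\le0\}$. The probability in the theorem is therefore at most
\begin{equation}\label{eq:nine}
C\eps+\sum_{a,b=1}^3\Pb(|m(\Yv)|\le\delta_{ab}).
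\end{equation}

Fix $a,b$ and choose a block $I$ different from $I_a$ and $I_b$. Conditionally on the observations outside $I$, the number $\delta_{ab}$ is fixed. We apply Lemma~\ref{lem:anti} to the vectors $\xi_i=(Y_i-\E Y_i,\,\E Y_i-Y_i)\in\R^{2d}$, $i\in I$. By \eqref{eq:basic}, their coordinates satisfy
\[
n\E\xi_{ij}^2\ge1-w^2/n\ge3/4,\qquad n\E|\xi_{ij}|^q\le16\mu.
\]
With $\tau=(64\mu)^{1/(q-2)}$, the quantity $v$ of that lemma is thus at least $1/(2n)$. For $N=|I|$ we have $n/3\le N+1\le n$, and Jensen's inequality gives $\E\nm{W_{N+1}}\le\E\nm{\Yv-\E\Yv}\le2w$. It follows that
\[
\Pb(|m(\Yv)|\le\delta_{ab})\le48w(\E\delta_{ab}+\tau).
\]
As $q\le4$, we have $1/(q-2)\ge2/q$, so $\tau\le C\mu^{2/q}\le C\eps$. Substituting in \eqref{eq:nine} completes the proof. \qed

\paragraph{Proof of Corollary~\ref{cor}.}
Theorems~\ref{thm:lower} and~\ref{thm:upper}, with $Y_i=X_i/\sqrt n$, give the first statement. They also give the second half of \eqref{eq:three}, where the lower bound is obtained by taking $d$ large.

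Now let $w=\infty$ and put $\rho=L^{q-1}\mu$. Since $4L\,\eps(\mu,2\sqrt L)\ge\rho^{2/q}\wedge\rho^{1/(q-1)}\ge1\wedge\rho^{2/q}$, Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, it suffices to show that, in the setting of Theorem~\ref{thm:upper},
\begin{equation}\label{eq:width}
\rho\le1\ \text{ and }\ n\nm{\E Y_1}\le1\quad\Longrightarrow\quad\E\nm\Yv\le C\sqrt L.
\end{equation}
The centered sum of the vectors $Y_i\one\{\nm{Y_i}>L^{-1/2}\}$ has expected norm at most $2\mu L^{(q-1)/2}\le2$. By Bernstein's inequality and a union bound, the centered sum of the remaining parts has expected norm at most $C(\sqrt L+L\cdot L^{-1/2})$. This proves \eqref{eq:width}. \qed

\subsection{Technical Lemmas}
\begin{lemma}\label{lem:signs}
There is an absolute constant $\ell_0$ with the following property. Let $n\ge\ell_0$, and let $\ell$ be $0$ or an integer in $[\ell_0,\sqrt n]$. Let $R$ be the maximum of $2^\ell$ independent copies of $|B|$, where $\sqrt nB$ is a sum of $n$ independent uniform signs. Then $\Pb(r_-\le R\le r_+)\ge9/10$ for some numbers with
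\[
\tfrac1{10}\sqrt{\ell+1}\le r_-\le r_+\le3\sqrt{\ell+1},\qquad r_+-r_-\le\frac{140}{\sqrt{\ell+1}}.
\]
\end{lemma}
\begin{proof}
For $\ell=0$, the interval $[1/10,3]$ works by the central limit theorem. Otherwise, let $H(x)=\Pb(|B|\ge x)$, and let $x_0$ be the largest $x$ with $H(x)\ge2^{-\ell}$. Hoeffding's inequality gives $x_0\le2\sqrt\ell$. For a lower bound, split the signs into $\lfloor\ell/2\rfloor$ blocks of length at least $\lfloor2n/\ell\rfloor$. If $\ell_0$ is large, each block sum exceeds half the square root of its length with probability at least $1/4$. When all of them do, $B\ge\sqrt\ell/4$. So $x_0\ge\sqrt\ell/4$.

For $r\ge0$ in the support of $\sqrt nB$, the ratio of the masses at $r+2$ and $r$ is $(n-r)/(n+r+2)\le e^{-r/n}$. Hence
\[
H(x+\delta)\le e^{-x\delta/2}H(x)\qquad\text{for $x>0$ and $\delta$ a positive integer multiple of $2/\sqrt n$}.
\]
Choose such a $\delta$ in $[64/\sqrt\ell,66/\sqrt\ell]$, and put $r_\pm=x_0\pm\delta$. For large $\ell_0$, these numbers satisfy the stated inequalities and $r_-\ge\sqrt\ell/8$. Taking $x=r_-$ gives $H(r_-)\ge e^42^{-\ell}$, and letting $x\downarrow x_0$ gives $\Pb(|B|>r_+)\le e^{-4}2^{-\ell}$. Thus $\Pb(R\notin[r_-,r_+])\le\exp(-e^4)+e^{-4}<1/10$.
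\end{proof}

\begin{lemma}\label{lem:anti}
Let $\xi_1,\xi_2,\ldots$ be IID centered random vectors, and let $W_N=\sum_{i\le N}\xi_i$. Suppose that $v:=\min_j\E[\xi_{1j}^2\one\{|\xi_{1j}|\le\tau\}]>0$. For every vector $y$ and every $\delta\ge0$,
\[
\Pb\Big(\big|\max_j(W_{N,j}-y_j)\big|\le\delta\Big)\le\frac{4(\delta+\tau)\,\E\nm{W_{N+1}}}{(N+1)v}.
\]
\end{lemma}
\begin{proof}
Put $b=\delta+\tau$, and let $\psi$ be a function with derivative $\psi'(u)=\{(u+b)\vee0\}\wedge2b$. It is convex and nondecreasing, and $\psi''=1$ on $(-b,b)$. Let $m(x)=\max_j(x_j-y_j)$, and let $J(x)$ be the first index attaining this maximum. Then $\psi\circ m$ is convex, and $g(x)=\psi'(m(x))e_{J(x)}$ is a subgradient of it at $x$.

Write $U=W_N$, $\xi=\xi_{N+1}$ and $J=J(U)$. Since $m(U+\xi)\ge m(U)+\xi_J$,
\begin{align*}
\langle g(U+\xi),\xi\rangle&\ge\psi(m(U+\xi))-\psi(m(U))\ge\psi(m(U)+\xi_J)-\psi(m(U))\\
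&\ge\psi'(m(U))\,\xi_J+\tfrac12\xi_J^2\,\one\{|m(U)|\le\delta,\ |\xi_J|\le\tau\}.
\end{align*}
The vector $\xi$ is centered and independent of $U$, so the last line has mean at least $\frac v2\Pb(|m(U)|\le\delta)$. By exchangeability, the first expression has mean
\[
\frac{\E\langle g(W_{N+1}),W_{N+1}\rangle}{N+1}\le\frac{2b\,\E\nm{W_{N+1}}}{N+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moments}
Assume the conditions of Theorem~\ref{thm:upper} and \eqref{eq:basic}. For every $I\subset[n]$ and $r>1$,
\[
(\E D_I^{q/2})^{2/q}\le C\eps,\qquad(\E\nm{\overline\Yv_I}^r)^{1/r}\le C_rw,
\]
where $C_r$ depends only on $r$.
\end{lemma}
\begin{proof}
We use two standard inequalities \citep[Theorems~6.20 and~4.12]{LT}. For independent centered vectors $\xi_i$ and $r>1$, the Hoffmann-J\o rgensen inequality states that
\begin{equation}\label{eq:HJ}
\Big(\E\Big\Vert\sum_i\xi_i\Big\Vert_\infty^r\Big)^{1/r}\le C_r\Big\{\E\Big\Vert\sum_i\xi_i\Big\Vert_\infty+\big(\E\max_i\nm{\xi_i}^r\big)^{1/r}\Big\}.
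\end{equation}
For independent uniform signs $\omega_i$, numbers $x_{ij}$, and $1$-Lipschitz functions $F_i$ vanishing at $0$, the contraction inequality states that $\E\max_j|\sum_i\omega_iF_i(x_{ij})|\le2\E\max_j|\sum_i\omega_ix_{ij}|$.

By Jensen's inequality, $\E\nm{\sum_{i\in I}Y_i}\le\E\nm{\Yv-\E\Yv}+\nm{\E\Yv}\le3w$ for every $I$. Hence $\E\nm{\overline\Yv_I}\le3w+\mu\le4w$. Applying \eqref{eq:HJ} after centering proves the second claim. Conditioning on the signs also shows that $\E\nm{\sum_{i\in I}\omega_iY_i}\le6w$.

For any $\tau>0$, symmetrization gives
\[
\E D_I\le2\mu\tau^{2-q}+2\E\max_j\Big|\sum_{i\in I}\omega_iY_{ij}^2\one\{\nm{Y_i}\le\tau\}\Big|.
\]
We bound the last expectation in two ways. The maximal inequality for sub-Gaussian variables and Jensen's inequality bound it by $(2L\mu\tau^{4-q})^{1/2}$. The choice $\tau=(\mu/L)^{1/q}$ then gives $\E D_I\le CL^{1-2/q}\mu^{2/q}$. Contraction, with $F_i(x)=\one\{\nm{Y_i}\le\tau\}(x^2\wedge\tau^2)/(2\tau)$, bounds it by $24\tau w$. The choice $\tau=(\mu/w)^{1/(q-1)}$ then gives $\E D_I\le C(w^{q-2}\mu)^{1/(q-1)}$. So $\E D_I\le C\eps$.

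Finally, $\max_{i,j}|Y_{ij}^2-1/n|$ has $L^{q/2}$ norm at most $\mu^{2/q}+1/n\le2\eps$. The first claim follows from \eqref{eq:HJ} with $r=q/2$.
\end{proof}

\subsection{Gaussian observations}
Let $Z\sim N(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix. We use signed indices $a,b\in\{\pm1,\ldots,\pm d\}$, with $Z_{-j}=-Z_j$ and $\rho_{ab}=\E Z_aZ_b$. The function
\[
G(y)=\Pb(Z_a\le y_a\text{ for all }a),\qquad y\in(0,\infty)^{2d},
\]
is the integral of a Gaussian density over a box, so it is smooth. Put $f_a=\partial_aG$ and, for $a\ne b$, $f_{ab}=\partial_a\partial_bG$. These derivatives are nonnegative, and $f_{a,-a}=0$. With $\varphi$ the standard normal density,
\[
f_a=\varphi(y_a)\,\Pb(Z_b-\rho_{ab}Z_a\le y_b-\rho_{ab}y_a\text{ for all }b\ne\pm a).
\]
Differentiating in $y_a$ gives
\begin{equation}\label{eq:diag}
\partial_a^2G=-y_af_a-\sum_{b\ne a}\rho_{ab}f_{ab}.
\end{equation}

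\begin{lemma}\label{lem:faces}
If $x>0$ and $y\in[x/2,2x]^{2d}$, then
\[
(x+x^3)\sum_af_a+x^2\sum_{a\ne b}(1-\rho_{ab})f_{ab}\le CL^2.
\]
\end{lemma}
\begin{proof}
Write $Z_a=\langle v_a,N\rangle$, with $N$ standard Gaussian in $\R^d$ and unit vectors $v_a$. Consider the polytope $\{z:\langle v_a,z\rangle\le y_a\text{ for all }a\}$. To its facet $a$, attach the set of points $z+\alpha v_a$, with $z$ in the relative interior of the facet and $\alpha>0$. To its face $\{a,b\}$ of codimension two, attach in the same way the points $z+\alpha v_a+\beta v_b$ with $\alpha,\beta>0$. All these sets are disjoint, because $z$ is the nearest point of the polytope. Their Gaussian measures are
\[
f_a\int_0^\infty e^{-\alpha y_a-\alpha^2/2}\,d\alpha
\quad\text{and}\quad
(1-\rho_{ab}^2)f_{ab}\int_0^\infty\!\!\int_0^\infty e^{-\alpha y_a-\beta y_b-|\alpha v_a+\beta v_b|^2/2}\,d\alpha\,d\beta.
\]
In the second formula, the Jacobian is $(1-\rho_{ab}^2)^{1/2}$, and the integral of the density of $N$ over the face is $(1-\rho_{ab}^2)^{1/2}f_{ab}$. Restricting $\alpha$ and $\beta$ to $(0,1/(1+x))$ and summing, we obtain
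\begin{equation}\label{eq:cones}
\sum_af_a\le C(1+x),\qquad\sum_{a\ne b}(1-\rho_{ab}^2)f_{ab}\le C(1+x)^2.
\end{equation}
The first bound handles the facets when $x^2\le32L$. For larger $x$, use $\sum_af_a\le2de^{-x^2/8}\le2e^{-x^2/16}$.

For $b\ne\pm a$, put $\lambda_{ab}=x^2/(1+\rho_{ab})$, so that $x^2(1-\rho_{ab})f_{ab}=\lambda_{ab}(1-\rho_{ab}^2)f_{ab}$. Pairs with $\lambda_{ab}\le32L$ exist only if $x^2\le64L$, so by \eqref{eq:cones} they contribute at most $CL^2$. For the other pairs, bound $f_{ab}$ by the density of $(Z_a,Z_b)$ at $(y_a,y_b)$. Since $y_a+y_b\ge x$, this density is at most $(1-\rho_{ab}^2)^{-1/2}e^{-\lambda_{ab}/4}$. Each such pair contributes at most $\lambda_{ab}e^{-\lambda_{ab}/4}\le Ce^{-4L}$, and there are at most $4d^2$ of them.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:gauss}.}
\emph{Upper bound.} We may assume that $L^2\le c_0n$ for a small absolute $c_0$. The Kolmogorov distance is lower semicontinuous under weak convergence, so we may also assume that $\Sigma$ is nonsingular.

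Put $\nu=n-1$. Take $\nu$ independent Brownian motions in $\R^d$ with covariance $\Sigma$, independent of $Z$. Let $B_j(u)\in\R^\nu$ collect their $j$th coordinates, and let $B_{-j}=-B_j$. For $0\le u\le1$, define
\[
Q_a(u)=\frac{|B_a(u)|^2}{\nu}+1-u,\qquad\theta_a(u)=\frac{B_a(u)}{\sqrt{\nu Q_a(u)}}.
\]
Each $Q_a$ is a martingale starting at $1$, and $|\theta_a|\le1$. An orthogonal transformation of the sample shows that $(S_{n,j},\sum_iX_{ij}^2)_{j\le d}$ has the law of $(Z_j,Z_j^2+\nu Q_j(1))_{j\le d}$. For $0<t<\sqrt n$, it follows that
\begin{equation}\label{eq:student}
\Pb(\nm{T_n}\le t)=\E G(y(1)),\qquad\text{where}\quad y_a(u)=x\sqrt{Q_a(u)},\quad x=t\sqrt{\frac{\nu}{n-t^2}}.
\end{equation}

Let $\kappa$ be the first time, capped at $1$, at which some $Q_a$ leaves $(1/4,4)$ or some pair $a\ne b$ satisfies $|B_a-B_b|^2\ge8\nu(1-\rho_{ab})$. Doob's inequality and the chi-square moment generating function give $\Pb(\kappa<1)\le Cd^2e^{-c\nu}\le C/n$. The vector $\theta_a$ is a projection of the unit vector in the direction of $(B_a,\sqrt{\nu(1-u)})$. Before time $\kappa$, therefore,
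\[
|\theta_a-\theta_b|^2\le\frac{4|B_a-B_b|^2}{\nu Q_a}\le128(1-\rho_{ab}).
\]
By It\^o's formula,
\[
dy_a=\frac x{\sqrt\nu}\langle\theta_a,dB_a\rangle-\frac{x|\theta_a|^2}{2\nu\sqrt{Q_a}}\,du,
\qquad d[y_a,y_b]=\frac{x^2}\nu\rho_{ab}\langle\theta_a,\theta_b\rangle\,du.
\]
Using \eqref{eq:diag} and $f_{ab}=f_{ba}$, we find that the drift of $G(y(u))$ is
\[
-\frac1{2\nu}\sum_a\Big(\frac x{\sqrt{Q_a}}+x^2y_a\Big)|\theta_a|^2f_a-\frac{x^2}{4\nu}\sum_{a\ne b}\rho_{ab}|\theta_a-\theta_b|^2f_{ab}.
\]
Before time $\kappa$, Lemma~\ref{lem:faces} bounds its absolute value by $CL^2/n$. The stopped stochastic integral has a bounded integrand and hence mean zero. Since $0\le G\le1$, \eqref{eq:student} gives
\[
\big|\Pb(\nm{T_n}\le t)-\Pb(\nm Z\le x)\big|\le CL^2/n+\Pb(\kappa<1)\le CL^2/n.
\]

It remains to replace $x$ by $t$. By Lemma~\ref{lem:faces}, the density of $\nm Z$ at $z$ is at most $CL^2/(z+z^3)$. Moreover,
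\[
\Big|\int_t^x\frac{dz}{z+z^3}\Big|=\frac12\Big|\log\frac{(n-2)t^2+n}{(n-1)(t^2+1)}\Big|\le\frac Cn.
\]
This settles $0<t<\sqrt n$. For $t\ge\sqrt n$, the error equals $\Pb(\nm Z>t)\le2de^{-n/2}\le C/n$.

\emph{Lower bound.} Let $\Sigma$ be the identity. If $n<6$, then $\Gamma_n\ge\Pb(|Z_1|>\sqrt5)$. For $n\ge6$, the variable $T_{n,1}$ has density $c_n(1-z^2/n)^{(n-3)/2}$ on $(-\sqrt n,\sqrt n)$. Log-convexity of the gamma function gives $c_n\le(2\pi)^{-1/2}$. For $|z|\ge5$, the ratio of this density to $\varphi(z)$ is thus at most
\[
\exp\Big\{\frac{3z^2}{2n}-\frac{(n-3)z^4}{4n^2}\Big\}\le\exp\Big\{-\frac{z^4}{16n}\Big\}.
\]
Let $t$ be the smallest number in $[5,\infty)$ for which $p:=\Pb(|Z_1|>t)\le1/(2d)$. Then $dp\ge c$ and $t^2\ge cL$. Also $p':=\Pb(|T_{n,1}|>t)\le pe^{-t^4/(16n)}$. By independence,
\[
\Gamma_n\ge(1-p')^d-(1-p)^d\ge d(p-p')(1-p)^{d-1}\ge c\big(1-e^{-t^4/(16n)}\big)\ge c\Big(1\wedge\frac{L^2}n\Big).
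\]
This completes the proof. \qed

\end{document}
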